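\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{pbm}{Problem}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\lp}[1]{\lVert #1\rVert}
\newcommand{\degree}{\texttt{deg}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\Uall}{U_{\mathrm{all}}}
\newcommand{\Umax}{U_{1,\infty}}
\newcommand{\subw}{\mathrm{subw}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{The Price of Replacing Degree Sequences by Their $\ell_p$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Join size bounds based on $\ell_p$-norms replace each degree
  sequence of the input by a few numbers.  They can be weaker than the
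  bound that uses the entire sequences.  However, the known separation
  is small, $N^{10/9}$ versus $N$, and it disappears once fractional
  norms are allowed.

  We determine the worst-case loss, up to a constant factor in the
  exponent, for self-join-free join queries and single-column degree
  sequences.  Let $w,\delta\geq 1$ be integers.  Suppose that the
  relations have at most $N$ tuples and that their degree sequences
  limit the output to $N^\delta$ tuples.  Over queries with at most $n$
  variables and submodular width at most $w$, where $n\geq 3w\delta$,
  the worst case of the bound that uses \emph{all} real norms is
  $N^{\Theta(\sqrt{wn\delta})}$.  For $w=1$ it is attained by paths.
  Over queries with at most $m$ binary atoms, where $m\geq 2\delta$,
  the exponent is $\Theta(m^{2/3}\delta^{1/3})$.  For a single join,
  the worst-case loss is a factor $N^{1/4}$, up to a logarithm.  On
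  paths, exact knowledge of polynomially many integer norms does not
  remove the loss.  We construct two databases that agree exactly on
  their first $N^{\Omega(1/n)}$ norms, such that the degree sequences
  of the first force output size $O(N)$, while the second has output
  size $N^{\Omega(\sqrt n)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A pessimistic cardinality estimator computes a guaranteed upper bound
on the output size of a query from statistics on the input.  The AGM
bound uses the sizes of the relations~\cite{AGM}, and the PANDA bound
adds their maximum degrees~\cite{PANDA}.  The Degree Sequence Bound
uses the whole sorted list of value frequencies in each
column~\cite{DSB}.

Abo Khamis, Nakos, Olteanu, and Suciu~\cite{ANOS} proposed to keep only
the $\ell_p$-norms of these lists.  Their bound is the value of a linear
program, it applies to cyclic queries, and it is the basis of the
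LpBound system~\cite{LpBound}.  For single-column statistics they prove
that it is tight: some database whose norms are at most the given ones
attains it, up to a query-dependent constant.  They also observe that
sufficiently many norms determine the degree sequence.  Nevertheless,
they exhibit a join for which the degree sequences give $O(N)$ and the
integer norms give only $N^{10/9}$.  The cause is that a database can
have smaller norms without having smaller degrees.

In this paper we ask how large this loss can be, and whether a better
use of the norms could avoid it.  When the degree sequences certify a
linear output, we find that the exponent of the $\ell_p$-bound can grow
like the square root of the number of variables on acyclic queries, and
no faster.  We obtain matching bounds for cyclic queries too.  We then
show that, on paths, a loss of the same order affects every pessimistic
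estimator that sees only the first $N^\gamma$ integer norms, for a small
$\gamma>0$, even if it sees them exactly.

\subsection{A Motivating Example}
\label{sec:example}

Consider the single join
\begin{align}
  Q(X,Y,Z) = R(X,Y)\wedge S(Y,Z). \label{eq:join}
\end{align}
Let $\bm a,\bm b$ be the sorted degree sequences of $Y$ in $R$ and $S$.
The degree sequence bound is $\sum_i a_ib_i$, and the $\ell_p$-bounds
include $\lp{\bm a}_p\lp{\bm b}_q$ whenever $1/p+1/q=1$.  The separation
in~\cite[App.~C.3]{ANOS} uses $\bm a=(N^{1/3},1,\ldots,1)$ and
$\bm b=(N^{2/3},1,\ldots,1)$, both of length $N$.  It depends on the
restriction to integer norms, since
$\lp{\bm a}_3\lp{\bm b}_{3/2}\leq 2N$.

The following instance resists all norms.  Let $N=k^4$, let $X$ and $Z$
be keys, and take
\begin{align*}
  \bm a &= (k^2,\underbrace{1,\ldots,1}_{N}), &
  \bm b &= (\underbrace{k^2,\ldots,k^2}_{k^2}), &
  \bm a^\sharp &= (\underbrace{k,\ldots,k}_{k^2}).
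\end{align*}
Then $\sum_i a_ib_i<2N$.  For every real $p\geq 0$ we have
$\sum_i (a_i^\sharp)^p=\sqrt{N\cdot k^{2p}}\leq N+k^{2p}=\sum_i a_i^p$.
Hence every norm constraint satisfied by $\bm a$ is satisfied by
$\bm a^\sharp$, and the $\ell_p$-bound is at least
$\sum_i a^\sharp_ib_i=N^{5/4}$.

Thus one heavy value and many light values have enough norm to hide
many values of intermediate degree.  Along a path of joins,
intermediate degrees can multiply, whereas the contributions of isolated
heavy values may only add up.  Our lower bounds exploit this difference.

\subsection{Problem Definition}
\label{sec:problem}

Write $[n]\defeq\{1,\ldots,n\}$.  Throughout, a \emph{query} is a full
conjunctive query without self-joins,
\begin{align*}
  Q(\bm X)=\bigwedge_{j\in[m]}R_j(\bm Y_j),
\end{align*}
with $m$ atoms and $n=|\bm X|$ variables.  Each $\bm Y_j$ is a nonempty
set of variables.  In an instance $\bm D$, every relation is a finite,
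nonempty set.  In statements about $N\to\infty$, the constants hidden by
$O(\cdot)$ may depend on the query.  Constants hidden in exponents are
absolute.

A \emph{column} is a pair $(j,X)$ with $X\in\bm Y_j$.  The \emph{degree}
of a value $x$ in this column is the number of tuples of $R_j$ with
$X=x$.  The \emph{degree sequence} $\degree_{R_j}(\bm Y_j|X)$ lists the
positive degrees in non-increasing order.  The \emph{moments} of a
degree sequence $\bm a$ are $F_p(\bm a)\defeq\sum_i a_i^p$, for real
$p\geq0$.  So $F_0$ is the number of distinct values, and
$\lp{\bm a}_p=F_p(\bm a)^{1/p}$ for $0<p<\infty$.

We write $\bm D'\preceq\bm D$ if, in every column, the degree sequence
of $\bm D'$ is entrywise at most that of $\bm D$, after padding with
zeros.  Following~\cite{DSB}, here under set semantics and for arbitrary
queries, the \emph{degree sequence bound} is
\begin{align*}
  \DS(Q,\bm D)\defeq\max_{\bm D'\preceq\bm D}|Q(\bm D')|.
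\end{align*}

The bound of~\cite{ANOS} is the maximum of $2^{h(\bm X)}$ over the
polymatroids $h$ (see Sec.~\ref{sec:background}) that satisfy, for every
column $(j,X)$ with degree sequence $\bm a$ in $\bm D$,
\begin{align}
  h(X)&\leq\log F_0(\bm a), &
  \tfrac1p\,h(X)+h(\bm Y_j|X)&\leq\log\lp{\bm a}_p .
  \label{eq:constraints}
\end{align}
We denote it by $\Uall(Q,\bm D)$ when $p$ ranges over all of
$(0,\infty]$, and by $\Umax(Q,\bm D)$ when $p\in\{1,\infty\}$.  The
latter is the PANDA bound for cardinalities, distinct counts, and
maximum degrees.  For binary relations, \eqref{eq:constraints} covers
every statistic allowed in~\cite{ANOS}.  We have
\begin{align*}
  |Q(\bm D)|\leq\DS(Q,\bm D)\leq\Uall(Q,\bm D)\leq\Umax(Q,\bm D).
\end{align*}

\begin{pbm}\label{pbm:main}
  Determine how large the following exponent can be:
  \begin{align*}
    \lambda(Q,\delta)\defeq\limsup_{N\to\infty}\
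    \max\bigl\{\log_N\Uall(Q,\bm D)\ :\ |R_j|\leq N\text{ for all }j,\ \
    \DS(Q,\bm D)\leq N^\delta\bigr\}.
  \end{align*}
\end{pbm}

If the norms lost nothing, we would always have
$\lambda(Q,\delta)\leq\delta$.

\subsection{Main Results}
\label{sec:results}

\paragraph{Contribution 1: An Unbounded Separation for All Norms.}
We construct an instance $\bm D$ whose degree sequences force a small
output, and an instance $\bm D^\sharp$ with no larger moments and a much
larger output.

\begin{thm}\label{th:lower}
  For all integers $w,\delta,s\geq1$ there is a query $Q$ with
  submodular width at most $w$, with $n=1+\delta s^2(w+1)$ variables,
  and with $m=n-1+\delta s\binom w2$ binary atoms, that has the
  following property.  For every integer $r\geq2$ and infinitely many
  $N$, there are instances $\bm D,\bm D^\sharp$ such that:
  \begin{enumerate}
  \item[(a)] the relations of $\bm D$ have $O(N)$ tuples, and
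    $\DS(Q,\bm D)=O(N^\delta)$;
  \item[(b)] in every column and for every real $p\geq0$, the moment
    $F_p$ in $\bm D^\sharp$ is at most $N^{2/r-1}$ times the moment
    $F_p$ in $\bm D$;
  \item[(c)] $|Q(\bm D^\sharp)|=N^{w\delta s/r}$.
  \end{enumerate}
  In particular, $\lambda(Q,\delta)\geq w\delta s/2$.  For $w=1$ the
  query is a path, and this reads
  $\lambda(Q,\delta)\geq\sqrt{m\delta/8}$.
\end{thm}

The proof is in Sec.~\ref{sec:lower}.  In the path instance $\bm D$,
every relation has a key, no tuple is dangling, and the degree sequence
bound is within a constant factor of the true output size.

\paragraph{Contribution 2: A Matching Upper Bound.}
On a path the AGM bound has exponent $\Theta(n)$, so one might expect
a still larger separation.  There is none, even for the weaker bound
$\Umax$.

\begin{thm}\label{th:upper}
  Let $Q$ be a query with $n$ variables, $m$ atoms of any arities, and
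  submodular width at most $w$.  Suppose that every relation of $\bm D$
  has at most $N$ tuples, where $N\geq2$, and that
  $\DS(Q,\bm D)\leq N^\delta$ for some real $\delta>0$.  Then
  \begin{align*}
    \log_N\Umax(Q,\bm D)\ \leq\ 2\min\bigl\{(wn\delta)^{1/2},\ (mn\delta)^{1/3}\bigr\}.
  \end{align*}
\end{thm}

We prove this in Sec.~\ref{sec:upper}, by showing that a large
polymatroid solution yields a database $\bm D'\preceq\bm D$ with a large
output.  The two theorems match up to an absolute constant factor in the
exponent (Corollary~\ref{cor:tight}).

\paragraph{Contribution 3: Exact Norms Do Not Help.}
The linear program uses each norm as an inequality, but a system knows
its exact value.  Exact values carry more information: the first $k$
integer norms determine a sequence of length
$k$~\cite[Lemma~A.1]{ANOS}.  We show that polynomially many of them can
still be insufficient.

\begin{thm}\label{th:exact}
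  Let $s\geq4$ be an integer and let $Q$ be the path query with
  $m=2s^2$ atoms.  For infinitely many $N$ there are instances
  $\bm D,\bm D'$, with exactly $N$ tuples in every relation, such that
  the following hold for $K=\lfloor N^{1/(100m)}\rfloor$:
  \begin{enumerate}
  \item[(a)] in every column, $\bm D$ and $\bm D'$ have the same moments
    $F_0,F_1,\ldots,F_K$ and the same $K$ largest degrees;
  \item[(b)] $\DS(Q,\bm D)=O(N)$, while
    $|Q(\bm D')|\geq N^{s/9}\geq N^{\sqrt m/13}$.
  \end{enumerate}
\end{thm}

The main difficulty is integrality.  We match the moments with real
multiplicities first, and must then round the multiplicities to integers
while preserving polynomially many equations exactly
(Sec.~\ref{sec:exact}).

\paragraph{Contribution 4: The Exact Exponent for One Join.}
In Sec.~\ref{sec:single} we show that the motivating example is optimal
up to a logarithmic factor.

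\begin{thm}\label{th:single}
  Let $Q$ be the query~\eqref{eq:join}.  If both $Y$-columns have at
  most $N$ distinct values, then
  $\Uall(Q,\bm D)\leq(1+\ln N)\,N^{1/4}\,\DS(Q,\bm D)$.  Moreover,
  $\lambda(Q,1)=5/4$.
\end{thm}

\paragraph{Closely related work.}
Deeds, Suciu, Balazinska, and Cai~\cite{DSB} compute the degree sequence
bound for Berge-acyclic queries, and prove that it never exceeds the AGM
and PANDA bounds.  Theorem~\ref{th:upper} is a converse to that
comparison.  To our knowledge, the only earlier polynomial separation
from the $\ell_p$-bound is the $N^{10/9}$ example of~\cite{ANOS}, which
also identifies the failure of monotonicity that we amplify.  Lin and
Wang~\cite{LW1,LW2} strengthen the $\ell_p$-bound with bi-star and
caterpillar moments.  Our path lower bounds apply to these statistics as
well (Sec.~\ref{sec:applications}).  They do not apply to estimators
that retain information on the identities of the values, such
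as~\cite{PartBound}.

Several ingredients come from earlier work.  The database built in
Sec.~\ref{sec:upper} is a normal database in the sense of~\cite{ANOS}.
The packing inequality behind the exponent $1/3$ is due to Aharoni,
Erd\H{o}s, and Linial~\cite{AEL}.  The relation that we place on the
edges of a clique is the standard skewed instance for the triangle
query~\cite{NRR}.  Moment matching and its duality with polynomial
approximation are established tools for statistical lower
bounds~\cite{RRSS,WY}.  Finding integer multisets with equal power sums
is the Prouhet--Tarry--Escott problem, and we use the classical
pigeonhole construction for it; see~\cite{BEK}.  That construction gives
no control over how the two multisets differ, and our rounding lemma
supplies this control.  Bomze~\cite{Bomze} characterizes the best
exponent in H\"older's inequality; Theorem~\ref{th:single} bounds the
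gap that remains for sorted sequences.

\section{Applications}
\label{sec:applications}

We first draw the consequences of the theorems for cardinality
estimation.

\subsection{The Worst Case of the $\ell_p$-Bound}

The following answers Problem~\ref{pbm:main} up to constant factors.

\begin{cor}\label{cor:tight}
  Let $w,\delta\geq1$ be integers.
  \begin{enumerate}
  \item If $n\geq3w\delta$, then over the queries with at most $n$
    variables and submodular width at most $w$,
    \[ \tfrac17\sqrt{wn\delta}\ \leq\ \sup_Q\lambda(Q,\delta)\ \leq\ 2\sqrt{wn\delta}. \]
  \item If $m\geq2\delta$, then over the queries with at most $m$ atoms,
    all binary,
    \[ \tfrac1{13}(m^2\delta)^{1/3}\ \leq\ \sup_Q\lambda(Q,\delta)\ \leq\ 3(m^2\delta)^{1/3}. \]
  \end{enumerate}
  Both statements remain true if $\Uall$ is replaced by $\Umax$ in the
  definition of $\lambda$.
\end{cor}

\begin{proof}
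  The upper bounds follow from Theorem~\ref{th:upper}, using $n\leq2m$
  in (2).  For the lower bounds we use Theorem~\ref{th:lower} and the
  fact that $\lfloor x\rfloor\geq x/2$ for $x\geq1$.

  For (1), take $s=\lfloor\sqrt{n/(3w\delta)}\rfloor$.  The query has at
  most $3w\delta s^2\leq n$ variables, and
  $w\delta s/2\geq\frac14\sqrt{wn\delta/3}\geq\frac17\sqrt{wn\delta}$.

  For (2), take $w=s=\lfloor(m/(2\delta))^{1/3}\rfloor$.  The query has
  $\delta s^2(3s+1)/2\leq2\delta s^3\leq m$ atoms, and
  $\delta s^2/2\geq\frac\delta8(m/(2\delta))^{2/3}\geq\frac1{13}(m^2\delta)^{1/3}$.
\end{proof}

Additional norms can improve the bound greatly on a given database.  The
corollary shows that they improve its worst-case exponent, relative to
the degree sequence bound, by at most a constant factor.

\subsection{Other Estimators}

An estimator is \emph{pessimistic} if it returns at least $|Q(\bm D)|$
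on every instance $\bm D$.  We place no limit on its running time.

\paragraph{Exact statistics.}
Suppose that a pessimistic estimator sees only the statistics in
Theorem~\ref{th:exact}(a).  It gives the same answer on $\bm D$ and
$\bm D'$, so it returns at least $N^{\sqrt m/13}$ on $\bm D$.  In
contrast, our proof that $|Q(\bm D)|=O(N)$ uses only the cardinalities,
the keys, and two counters per relation: the number of degrees above
$1$, and the sum of the degrees above a threshold.

\paragraph{Approximate statistics.}
Suppose that an estimator sees $F_p$ for every real $p\geq0$, but must
remain pessimistic if these values are off by a factor of up to
$1+N^{2/r-1}$.  By Theorem~\ref{th:lower}(b), the moments of $\bm D$ are
a legitimate input for the disjoint union of $\bm D$ and
$\bm D^\sharp$.  On this input the estimator must therefore return at
least $N^{w\delta s/r}$.  For example, relative precision $N^{-1/2}$
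can at best halve the exponent $w\delta s/2$.  This holds for the cyclic
queries too.

\paragraph{Richer moments.}
In all our path instances, each relation has a key column.  As a
bipartite graph it is therefore a disjoint union of stars, whose sizes
form the degree sequence $\bm a$ of the other column.  Take a connected
bipartite pattern with at least one edge and with $k$ vertices on the
key side.  Every side-preserving homomorphism sends it into a single
star, so there are exactly $F_k(\bm a)$ of them.  The two instances of
Theorem~\ref{th:exact} thus agree on the counts of all such patterns
with at most $K$ vertices.  Similarly, a star of size $a$ contributes
$a^p$ to a bi-star or caterpillar moment~\cite{LW1,LW2}, where $p$
depends only on the real parameters of the moment.  So, for $w=1$, the
instance $\bm D^\sharp$ of Theorem~\ref{th:lower} satisfies all these
statistics of $\bm D$ as well.

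\section{Background}
\label{sec:background}

A \emph{polymatroid} is a monotone, submodular function
$h:2^{\bm X}\to\R_+$ with $h(\emptyset)=0$.  We write
$h(\bm V|\bm U)\defeq h(\bm U\cup\bm V)-h(\bm U)$.  This quantity is
non-decreasing in $\bm V$ and non-increasing in $\bm U$.  The joint
entropies of any random variables form a polymatroid.
By~\cite[Lemma~4.1]{ANOS}, the entropies of a distribution supported on
a relation satisfy~\eqref{eq:constraints} for the degree sequences of
that relation.  Applying this to the uniform distribution on
$Q(\bm D')$ gives the following; the case $p=\infty$ follows by taking
a limit.

\begin{fact}[\cite{ANOS}]\label{fact:sound}
  If every moment $F_p$, $p\geq0$, of every column is no larger in
  $\bm D'$ than in $\bm D$, then $|Q(\bm D')|\leq\Uall(Q,\bm D)$.
\end{fact}

A \emph{tree decomposition} of $Q$ is a tree whose nodes carry sets of
variables, called bags.  Every $\bm Y_j$ must lie in some bag, and the
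bags containing any one variable must form a subtree.  The
\emph{submodular width} $\subw(Q)$~\cite{Marx} is the least $w$ with
the following property: for every polymatroid $g$ with
$g(\bm Y_j)\leq1$ for all $j$, some tree decomposition has
$g(\bm B)\leq w$ for all bags $\bm B$.  If all bags of some tree
decomposition have fractional edge cover number at most $w$, then
$\subw(Q)\leq w$~\cite{Marx}.  In particular, $\alpha$-acyclic queries
have submodular width $1$.

We also use two classical inequalities.

\begin{fact}[Motzkin and Straus~\cite{MS}]\label{fact:ms}
  If a graph has adjacency matrix $A$ and independence number $\nu$,
  then $(\sum_iy_i)^2\leq\nu\cdot\bm y^T(I+A)\bm y$ for every vector
  $\bm y\geq0$.
\end{fact}

\begin{fact}[Markov; see~\cite{BE}]\label{fact:markov}
  A real polynomial $P$ of degree at most $L$ satisfies
  $\max_{[0,H]}|P'|\leq(2L^2/H)\max_{[0,H]}|P|$.
\end{fact}

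\section{Proof of Theorem~\ref{th:lower}}
\label{sec:lower}

\subsection{The Query}

Fix integers $w,c,s\geq1$.  A \emph{leg} with \emph{bottom} $Z$ and
\emph{top} $A$ is a path of variables $Z=V_0,V_1,\ldots,V_s=A$ whose
inner variables occur nowhere else.  For each $t\in[s]$ it has an atom
on $(V_{t-1},V_t)$, said to have \emph{level} $t$.  We call $V_{t-1}$
the \emph{lower} and $V_t$ the \emph{upper} column of this atom.

The query $Q_{w,c,s}$ has variables $Z_0,\ldots,Z_c$, connected in
series by $c$ \emph{blocks}.  Block $g\in[c]$ has $w$ variables
$A_{g,1},\ldots,A_{g,w}$, called \emph{peaks}, and consists of:
\begin{itemize}
\item a \emph{left leg} with bottom $Z_{g-1}$ and top $A_{g,i}$, for
  each $i\in[w]$;
\item one \emph{right leg} with bottom $Z_g$ and top $A_{g,1}$;
\item a \emph{clique atom} on $(A_{g,i},A_{g,i'})$, for all $i<i'$.
\end{itemize}
Every atom has its own relation symbol.  There are $n=1+cs(w+1)$
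variables and $n-1+c\binom w2$ atoms.  For $w=1$ the query is the path
with $2cs$ atoms.

\begin{lmm}\label{lmm:width}
  $\subw(Q_{w,c,s})\leq w$.
\end{lmm}

\begin{proof}
  For $w=1$ the query is acyclic.  For $w\geq2$, give block $g$ the
  central bag $\{Z_{g-1},A_{g,1},\ldots,A_{g,w}\}$.  Its fractional edge
  cover number is at most $1+w/2\leq w$.  For the left leg with top
  $A_{g,i}$, use the path of bags $\{A_{g,i},V_{t-1},V_t\}$, $t\in[s]$,
  attached to the central bag at $t=1$.  Two atoms cover each of these
  bags.  For the right leg, use the path of bags $\{V_{t-1},V_t\}$.
  Attach it to the central bag of block $g$ at $t=s$ and, if $g<c$, to
  that of block $g+1$ at $t=1$.
\end{proof}

The next lemma bounds the output using only properties that will follow
from the degree sequences.  An \emph{answer} of a leg or a block is an
assignment to its variables that satisfies its atoms.

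\begin{lmm}\label{lmm:count}
  Consider an instance of $Q_{w,c,s}$ with at most $N'$ tuples per
  relation, and let $J,\Lambda\geq1$.  Suppose that:
  \begin{enumerate}
  \item[(i)] the upper column of every leg atom is a key;
  \item[(ii)] every lower column has at most $J$ values of degree $>1$;
  \item[(iii)] every leg has at most $\Lambda$ answers with any given
    bottom value;
  \item[(iv)] every column of a clique atom has at most one value of
    degree $>1$.
  \end{enumerate}
  Then the output has at most $N'+O(J\Lambda^c)$ tuples.
\end{lmm}

\begin{proof}
  We first show that block $g$ has $O(\Lambda)$ answers once either
  $Z_{g-1}$ or $Z_g$ is fixed.  By (i), the values of the peaks
  determine the answer of the block.  Call a value of a peak
  \emph{heavy} if it has degree $>1$ in that peak's column of some
  clique atom.  By (iv), each peak has fewer than $w$ heavy values.  A
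  value that is not heavy determines all the other peaks, and hence the
  answer.

  Fix $Z_{g-1}$.  By (iii), each peak has at most $\Lambda$ possible
  values.  There are at most $w^w$ answers in which all peaks are heavy,
  and at most $w\Lambda$ others.  Now fix $Z_g$ instead.  Then $A_{g,1}$
  has at most $\Lambda$ possible values.  Each value that is not heavy
  gives at most one answer.  Each heavy value determines $Z_{g-1}$, and
  so gives at most $w^w+w\Lambda$ answers.  In both cases the total is
  $O(\Lambda)$.

  Call $z$ \emph{special for block $g$} if some left leg of the block
  has two answers with bottom value $z$.  Consider the first variable
  $V_t$ on which two such answers differ.  Their common value of
  $V_{t-1}$ has degree $>1$ in the atom of level $t$, and it determines
  $z$ by (i).  By (ii), each block therefore has at most $wsJ$ special
  values.

  Suppose that, in an output tuple, no $Z_{g-1}$ is special for block
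  $g$.  Then the tuple is determined by $Z_0$, so there are at most $N'$
  such tuples.  Any other output tuple is obtained by choosing a block
  $g$ and a special value for $Z_{g-1}$, in at most $cwsJ$ ways, and
  extending it one block at a time in both directions, in
  $O(\Lambda^c)$ ways.
\end{proof}

\subsection{The Two Instances}
\label{sec:instances}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
  Let $c=\delta s$ and $Q=Q_{w,c,s}$.  For an integer $d\geq2$, set
  $M=d^r$ and $N=M^s$.

  \emph{Part (a).}  In $\bm D$, every leg atom of level $t$ holds the
  relation
  \begin{align*}
    \bigl\{(\max(0,x-M+1),\,x)\ :\ x=0,1,\ldots,N+t(M-1)\bigr\},
  \end{align*}
  and every clique atom holds $(\{0\}\times[N])\cup([N]\times\{0\})$.
  All relations have $O(N)$ tuples.  The degree sequence is
  $(1,\ldots,1)$ in an upper column, $(M,1,\ldots,1)$ in a lower column,
  and $(N,1,\ldots,1)$ in a clique column.  Each has length at least
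  $N$.

  Every $\bm D'\preceq\bm D$ satisfies (i), (iv), and (ii) with $J=1$.
  In a leg atom of $\bm D'$, any $k$ lower values occur in at most
  $k+M-1$ tuples.  The answers of the first $t$ atoms of a leg are
  determined by their values of $V_t$.  By induction on $t$, at most
  $1+t(M-1)$ of them have a given bottom value.  So (iii) holds with
  $\Lambda=sM$, and Lemma~\ref{lmm:count} gives
  $\DS(Q,\bm D)=O(N+M^c)=O(N^\delta)$.

  \emph{Part (c).}  The values of $\bm D^\sharp$ are strings over $[d]$.
  Every leg atom of level $t$ holds
  \begin{align}
    T_t\defeq\bigl\{(\sigma,\sigma b)\ :\ \sigma\in[d]^{t-1},\ b\in[d]\bigr\},
    \label{eq:tree}
  \end{align}
  and every clique atom holds $[d]^s\times[d]^s$.  In an output tuple,
  every $Z_g$ is the empty string, the $wc$ peaks are arbitrary strings
  of length $s$, and the other variables are prefixes of the peaks.
  Hence $|Q(\bm D^\sharp)|=d^{swc}=N^{w\delta s/r}$.

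  \emph{Part (b).}  Fix a column, and let $\Delta\in\{1,M,N\}$ be its
  maximum degree in $\bm D$.  Its moment $F_p$ in $\bm D$ is at least
  $G\defeq\max(N,\Delta^p)$.  In $\bm D^\sharp$, the column has at most
  $d^s=N^{1/r}$ values, each of degree $\Delta^{1/r}$.  So its moment
  there is at most
  \begin{align*}
    (N\Delta^p)^{1/r}\ \leq\ G^{2/r}\ \leq\ N^{2/r-1}G,
  \end{align*}
  where the last step uses $G\geq N$ and $r\geq2$.

  For $r=2$, Fact~\ref{fact:sound} gives
  $\Uall(Q,\bm D)\geq N^{w\delta s/2}$.  For a large enough constant
  $C$, all relations of $\bm D$ have at most $CN$ tuples and
  $\DS(Q,\bm D)\leq(CN)^\delta$.  Letting $d\to\infty$ proves
  $\lambda(Q,\delta)\geq w\delta s/2$.  When $w=1$ we have
  $m=2\delta s^2$, and so $\delta s/2=\sqrt{m\delta/8}$.
\end{proof}

For $w=1$, each relation of $\bm D$ is the graph of a surjection from
the domain of one level onto the domain of the level below.  Hence no
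tuple is dangling, and $|Q(\bm D)|=N+(1+s(M-1))^c=\Theta(N^\delta)$.

\section{Proof of Theorem~\ref{th:upper}}
\label{sec:upper}

Fix a real threshold $\tau>1$.  Call a variable $X$ \emph{small} if some
column $(j,X)$ has fewer than $\tau$ distinct values in $\bm D$.  Draw
an arc $X\to Y$ between distinct variables if some atom $R_j$ contains
both and the column $(j,X)$ has maximum degree less than $\tau$.  Let
$h$ be any polymatroid that satisfies~\eqref{eq:constraints} for
$p\in\{1,\infty\}$.  Then $h(\bm Y_j)\leq\log N$ for all $j$, and
\begin{align}
  h(X)&\leq\log\tau\ \text{ if $X$ is small}, &
  h(Y|X)&\leq\log\tau\ \text{ if $X\to Y$}. \label{eq:cheap}
\end{align}

A \emph{core} is a strongly connected component of this digraph that has
no entering arc and contains no small variable.  Let
$\bm S_1,\ldots,\bm S_k$ be the cores; possibly $k=0$.  Two cores
\emph{conflict} if some atom meets both.  Let $\nu$ be the largest
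number of pairwise non-conflicting cores.  We bound $\DS$ from below and
$h(\bm X)$ from above in terms of $\nu$.

\begin{lmm}\label{lmm:realize}
  $\DS(Q,\bm D)\geq\tau^\nu$.
\end{lmm}

\begin{proof}
  Choose $\nu$ pairwise non-conflicting cores, and let
  $q=\lceil\tau\rceil$.  Let $T(\bm X)$ consist of the $q^\nu$ tuples in
  which the variables of each chosen core share a value from $[q]$, and
  all other variables are $0$.  Define $\bm D'$ by
  $R'_j=\Pi_{\bm Y_j}(T)$.  Since $T\subseteq Q(\bm D')$, it suffices to
  check that $\bm D'\preceq\bm D$.

  If an atom meets no chosen core, then $R'_j$ has one tuple, and its
  degree sequences are dominated because $R_j$ is nonempty.  Otherwise
  the atom meets exactly one chosen core $\bm S$, and $R'_j$ has $q$
  tuples.  For $X\in\bm Y_j\cap\bm S$, the degree sequence consists of
  $q$ ones.  It is dominated because $X$ is not small.  For
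  $X\in\bm Y_j\setminus\bm S$, the degree sequence is $(q)$.  It is
  dominated because otherwise an arc from $X$ would enter $\bm S$.
\end{proof}

\begin{lmm}\label{lmm:fractional}
  There are $y_1,\ldots,y_k\geq0$ such that
  \begin{align}
    h(\bm X)&\leq n\log\tau+\log N\sum_{i\in[k]}y_i, &
    \sum_{i:\,\bm S_i\cap\bm Y_j\neq\emptyset}y_i&\leq1\quad\text{for all }j\in[m].
    \label{eq:packing}
  \end{align}
\end{lmm}

\begin{proof}
  Let $\bm W_i=\bm S_1\cup\cdots\cup\bm S_i$, with
  $\bm W_0=\emptyset$, and define
  $y_i=\min_{X\in\bm S_i}h(X|\bm W_{i-1})/\log N$.

  We order the variables as follows.  List the cores one after another.
  Start each core with a variable that attains the minimum above, and
  continue so that each further variable has an arc from an earlier one.
  This is possible by strong connectivity.  Every remaining variable is
  reachable from a component with no entering arc, and hence from a core
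  or from a small variable.  So the remaining variables can be listed so
  that each is small or has an arc from an earlier variable.

  Apply the chain rule to $h(\bm X)$ in this order.  The first variable
  of $\bm S_i$ contributes $y_i\log N$.  By~\eqref{eq:cheap}, every
  other variable contributes at most $\log\tau$.  This proves the first
  inequality.

  For the second, fix $j$ and choose a variable
  $X_i\in\bm S_i\cap\bm Y_j$ from each core that meets $\bm Y_j$.  The
  chosen variables with index less than $i$ lie in $\bm W_{i-1}$.  The
  chain rule therefore gives
  \begin{align*}
    \log N\ \geq\ h(\bm Y_j)\ \geq\ \sum_i h(X_i|\bm W_{i-1})\ \geq\ \log N\sum_iy_i,
  \end{align*}
  where both sums range over the cores that meet $\bm Y_j$.
\end{proof}

Thus $\bm y$ is a fractional packing of the cores, while $\nu$ is the
size of the best integral packing.  We compare the two.  The first bound
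below uses the usual greedy argument for subtrees of a tree.  The second
is the inequality of~\cite{AEL}, for which we include a short proof.

\begin{lmm}\label{lmm:round}
  $\sum_iy_i\leq\min\{w\nu,\sqrt{m\nu}\}$.
\end{lmm}

\begin{proof}
  The function $g(\bm U)=\sum_{i:\,\bm S_i\cap\bm U\neq\emptyset}y_i$ is
  a polymatroid, and $g(\bm Y_j)\leq1$ by~\eqref{eq:packing}.  Choose a
  tree decomposition with $g(\bm B)\leq w$ for all bags, and root it.
  The two ends of an arc share a bag, so the bags that meet a given core
  form a subtree.  Conflicting cores have intersecting subtrees.

  Repeat the following until no core remains: select a remaining core
  whose subtree has the deepest top node, and remove all cores that meet
  the bag of that node.  Each round removes total weight at most $w$.  A
  remaining subtree that intersects the selected one contains its top
  node, and is removed in the same round.  So the selected subtrees are
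  pairwise disjoint, and there are at most $\nu$ rounds.  This proves
  $\sum_iy_i\leq w\nu$.

  Next, let $A$ be the adjacency matrix of the conflict graph.  Every
  core meets an atom, and every conflicting pair meets a common atom.
  Hence $\bm y^T(I+A)\bm y\leq\sum_jg(\bm Y_j)^2\leq m$, and
  Fact~\ref{fact:ms} gives $(\sum_iy_i)^2\leq m\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
  Set $\tau=N^\beta$, where $\beta>0$.  Lemma~\ref{lmm:realize} gives
  $\nu\leq\delta/\beta$.  By Lemmas~\ref{lmm:fractional}
  and~\ref{lmm:round},
  \begin{align*}
    \frac{h(\bm X)}{\log N}\ \leq\ n\beta+\min\Bigl\{\frac{w\delta}{\beta},\ \sqrt{\frac{m\delta}{\beta}}\Bigr\}.
  \end{align*}
  The choice $\beta=(w\delta/n)^{1/2}$ gives the bound
  $2(wn\delta)^{1/2}$.  The choice $\beta=(m\delta/n^2)^{1/3}$ gives the
  bound $2(mn\delta)^{1/3}$.
\end{proof}

\section{Exact Norms}
\label{sec:exact}

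In this section we prove Theorem~\ref{th:exact}.  We need two sequences
with equal moments.  The first must have few large entries, and the
second must have room for the tree~\eqref{eq:tree}.

\begin{prop}\label{prop:sequences}
  Fix an integer $s\geq4$.  For every sufficiently large integer $d$,
  with $N=d^{9s}$ and $K=\lfloor d^{9/(200s)}\rfloor$, there are
  non-increasing sequences $\bm a,\bm a'$ of positive integers, each
  with sum $N$, such that:
  \begin{enumerate}
  \item they have the same moments $F_0,\ldots,F_K$ and the same $K$
    largest entries;
  \item $\bm a$ has at most $d^{2s}$ entries greater than $1$, and its
    entries greater than $d^{1/(2s)}$ sum to at most $2d^6$;
  \item $\bm a'$ has at least $d^{s-1}$ entries greater than $d$.
  \end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
  The path with $m=2s^2$ atoms is $Q_{1,s,s}$, and
  $N^{1/(100m)}=d^{9/(200s)}$.  In both instances, every relation has
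  $N$ tuples and its upper column is a key.  In $\bm D$, take any such
  relations whose lower columns have degree sequence $\bm a$.  In
  $\bm D'$, give the lower columns degree sequence $\bm a'$, and name
  the values so that every relation of level $t$ contains $T_t$.  This
  is possible by item 3, since $T_t$ consists of $d^{t-1}\leq d^{s-1}$
  disjoint stars of size $d$.  Item 1 gives part (a) of the theorem.  As
  in Sec.~\ref{sec:instances}, $|Q(\bm D')|\geq d^{s^2}=N^{s/9}$.

  Now consider any instance dominated by $\bm D$, and let
  $\tau=d^{1/(2s)}$.  By item 2, any $k$ lower values of an atom occur
  in at most $\tau k+2d^6$ tuples.  So, for large $d$, the number of
  answers of a leg with a given bottom value is at most
  \begin{align*}
    \tau^s+2d^6(1+\tau+\cdots+\tau^{s-1})\ \leq\ (2s+1)\,d^{6.5}\ \leq\ d^7 .
  \end{align*}
  Lemma~\ref{lmm:count}, with $J=d^{2s}$, $\Lambda=d^7$, and $c=s$,
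  gives $\DS(Q,\bm D)\leq N+O(d^{9s})=O(N)$.
\end{proof}

It remains to prove the proposition.  We encode the two sequences by a
polynomial $u(z)=\sum_iu_iz^i$, where $u_i$ is the number of entries
equal to $i+1$ in $\bm a'$, minus that number in $\bm a$.  Put
$y\defeq z-1$.  The coefficient of $y^j$ in $u$ is
$\sum_iu_i\binom ij$.  Since $\binom x0,\ldots,\binom xK$ span the
polynomials in $x$ of degree at most $K$, we have
\begin{align}
  y^{K+1}\text{ divides }u
  \quad\Longrightarrow\quad
  \sum_iu_i(i+1)^p=0\ \text{ for }p=0,\ldots,K. \label{eq:moments}
\end{align}
We write $\lp{u}_1\defeq\sum_i|u_i|$, always with respect to the powers
of $z$.  This norm is submultiplicative.

\subsection{Rounding Without Changing the Moments}

One could round a real multiple of $y^{K+1}$ by rounding its quotient by
$y^{K+1}$, but the error may then be exponential in $K$.  We show that
the error becomes polynomial if we first smooth by a suitable
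probability distribution.  Let $L=K^3$, and define
\begin{align*}
  \kappa(z)\defeq\prod_{q=2}^{L}\Bigl(\frac{1+z+\cdots+z^{q-1}}{q}\Bigr)^{L}.
\end{align*}
The coefficients of $\kappa$ are non-negative and sum to $1$, and its
degree is at most $L^3$.

\begin{lmm}\label{lmm:integer}
  Let $K$ be sufficiently large and let $H\geq L(L+2)$.  Suppose that
  $v\in\R[z]$ has degree at most $H$ and is divisible by $y^L\kappa$.
  Then there is $u\in\Z[z]$ of degree at most $H$ that is divisible by
  $y^{K+1}$ and satisfies $\lp{u-v}_1\leq(L+1)H$.
\end{lmm}

\begin{proof}
  We start with the classical pigeonhole argument.  There are $2^{L+1}$
  polynomials of degree at most $L$ with coefficients in $\{0,1\}$.  In
  each, the coefficient of $y^j$ is an integer between $0$ and
  $\binom{L+1}{j+1}$.  So they have at most $(L+2)^{(K+1)^2}$ residues
  modulo $y^{K+1}$, which is less than $2^{L+1}$ for large $K$.
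  Subtract two with the same residue and divide by a power of $z$.  This
  gives a polynomial $B$ of degree at most $L$, with coefficients in
  $\{-1,0,1\}$, such that $B(0)\neq0$ and $y^{K+1}$ divides $B$.

  For $k\in[L+1]$, let $B_k(z)=B(z^k)$.  Each $B_k$ is divisible by
  $y^{K+1}$ and has $\lp{B_k}_1\leq L+1$.  Let $G$ be the greatest
  common divisor of $B_1,\ldots,B_{L+1}$ in $\R[z]$.  If $\rho$ is a
  complex root of $G$, then $\rho\neq0$, and
  $\rho,\rho^2,\ldots,\rho^{L+1}$ are roots of $B$.  Two of these powers
  coincide, so $\rho^q=1$ for some $q\in[L]$.  Every such $\rho$ is a
  root of $y^L\kappa$ of multiplicity at least $L$.  Since
  $\deg G\leq L$, it follows that $G$ divides $y^L\kappa$, and hence
  $v$.  By B\'ezout's identity,
  \begin{align*}
    v=\sum_{k\in[L+1]}C_kB_k\qquad\text{for some }C_k\in\R[z].
  \end{align*}

  For $k\geq2$, divide $C_k$ by $B_1$ with remainder, and absorb the
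  quotient times $B_k$ into $C_1$.  We may thus assume that $\deg C_k<L$
  for $k\geq2$.  The corresponding terms $C_kB_k$ have degree less than
  $L+L(L+1)\leq H$, so $C_1B_1$ has degree at most $H$ as well.

  Round every coefficient of every $C_k$ to a nearest integer, and let
  $u$ be the resulting sum.  It is an integer polynomial of degree at
  most $H$, and it is divisible by $y^{K+1}$.  We rounded at most
  $(H+1)+L^2\leq2H$ coefficients, and each changes the sum by at most
  $(L+1)/2$ in norm.
\end{proof}

\subsection{Matching the Moments over the Reals}

The next lemma lets us cancel the high moments using a total
multiplicity of at most $2$.

\begin{lmm}\label{lmm:real}
  Let $d\geq1$ be an integer, and let $t_1,\ldots,t_{L-1}$ be reals with
  $|t_j|\leq d^{2j}$.  There is $e\in\R[z]$ of degree at most $4L^2d^2$
  such that $\lp{e}_1\leq2$ and
  $e\equiv\sum_{j=1}^{L-1}t_jy^j\pmod{y^L}$.
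\end{lmm}

\begin{proof}
  Let $H_0=4L^2d^2$.  On the real polynomials $P(x)$ of degree less than
  $L$, consider the norm $\max_{i=0,\ldots,H_0}|P(i)|$ and the
  functional
  \begin{align*}
    \varphi(P)=\sum_{j=1}^{L-1}t_j\,(\Delta^jP)(0),
    \qquad\text{where }(\Delta P)(x)=P(x+1)-P(x).
  \end{align*}
  Suppose that $P$ has norm at most $1$, and let
  $\mu=\max_{[0,H_0]}|P|$.  By Fact~\ref{fact:markov},
  $|P'|\leq\mu/(2d^2)$ on $[0,H_0]$.  Every point of this interval is
  within $1/2$ of one of $0,\ldots,H_0$, so $\mu\leq1+\mu/4$, and hence
  $\mu\leq2$.  Applying Fact~\ref{fact:markov} $j$ times gives
  $|P^{(j)}|\leq2(2d^2)^{-j}$ on $[0,H_0]$.  By the mean value theorem
  for finite differences, $(\Delta^jP)(0)=P^{(j)}(\xi)$ for some
  $\xi\in[0,j]$.  Therefore
  $|\varphi(P)|\leq2\sum_{j\geq1}2^{-j}=2$.

  By the Hahn--Banach theorem, there are reals $e_0,\ldots,e_{H_0}$ with
  $\sum_i|e_i|\leq2$ such that $\varphi(P)=\sum_ie_iP(i)$ for all $P$ of
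  degree less than $L$.  Taking $P(x)=\binom xj$ gives
  $\sum_ie_i\binom ij=t_j$ for $0\leq j<L$, where $t_0=0$.  So
  $e=\sum_ie_iz^i$ is as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sequences}]
  All estimates below are for fixed $s$ and sufficiently large $d$.  We
  have $L>s$.  Since $L^3=K^9\leq d^{81/(200s)}$, we also have
  \begin{align*}
    s+L^3\ \leq\ \tau\defeq d^{1/(2s)}\ \leq\ d^{1/8}.
  \end{align*}

  We want $u$ to contain the term $d^sz^d=d^s\sum_j\binom djy^j$, up to
  smoothing.  We cancel its terms of order less than $s$ by
  \begin{align*}
    f\defeq d^s\sum_{j<s}\binom djy^j,
    \qquad\text{for which}\qquad
    \lp{f}_1\leq d^s\sum_{j<s}\frac{(2d)^j}{j!}\leq8d^{2s-1}.
  \end{align*}
  For $j\geq s$ we have $d^s\binom dj\leq d^{2j}$.  So we can apply
  Lemma~\ref{lmm:real} with $t_j=d^s\binom dj$ for $s\leq j<L$, and
  $t_j=0$ for $j<s$.  With the resulting $e$, the polynomial
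  $v\defeq\kappa\cdot(d^sz^d-f-e)$ is divisible by $y^L\kappa$.  Its
  degree is at most $H\defeq L^3+4L^2d^2$.  Lemma~\ref{lmm:integer} now
  gives an integer polynomial $u$, divisible by $y^{K+1}$, of the form
  \begin{align}
    u=d^sz^d\kappa-\kappa f+\varepsilon,
    \qquad \lp{\varepsilon}_1\leq2+(L+1)H\leq d^3,
    \qquad \deg u\leq H<d^3. \label{eq:u}
  \end{align}

  If $u_i<0$, put $-u_i$ copies of $i+1$ into $\bm a$.  If $u_i>0$, put
  $u_i$ copies of $i+1$ into $\bm a'$.  All these entries are at most
  $d^3$.  By~\eqref{eq:moments}, the two multisets have equal moments
  $F_0,\ldots,F_K$, and in particular equal sums.

  In~\eqref{eq:u}, the term $d^sz^d\kappa$ has non-negative
  coefficients.  They sum to $d^s$ and occur only at indices $i\geq d$.
  The term $\kappa f$ has norm at most $8d^{2s-1}$, and occurs only at
  indices with $i+1\leq s+L^3\leq\tau$.  It follows that:
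  \begin{itemize}
  \item $\bm a$ has at most $8d^{2s-1}+d^3$ entries;
  \item at most $d^3$ entries of $\bm a$ exceed $\tau$;
  \item at least $\sum_{i\geq d}u_i\geq d^s-d^3\geq d^{s-1}$ entries of
    $\bm a'$ exceed $d$.
  \end{itemize}

  Add $K$ entries equal to $d^3$ to both multisets.  These are the $K$
  largest entries of each.  Now $\bm a$ has at most $d^{2s}$ entries,
  and those exceeding $\tau$ sum to at most $(d^3+K)d^3\leq2d^6$.  The
  common sum is at most $d^{2s+3}\leq N$.  Finally, add the same number
  of ones to both multisets to make the sum exactly $N$, and sort them.
  Both additions preserve the equality of the moments, so items 1--3
  hold.
\end{proof}

\section{A Single Join}
\label{sec:single}

\begin{proof}[Proof of Theorem~\ref{th:single}]
  Let $\bm a,\bm b$ be the degree sequences of $Y$ in $R$ and $S$,
  padded with zeros to length $N$, and let $\Sigma=\sum_ia_ib_i$.  The
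  rearrangement inequality gives $\DS(Q,\bm D)\leq\Sigma$.  Renaming
  each $Y$-value by its rank, separately in $R$ and $S$, shows that
  equality holds.  Since both sequences are non-increasing,
  \begin{align}
    i\,a_ib_i\leq\Sigma\qquad\text{for all }i\in[N]. \label{eq:prefix}
  \end{align}

  For $\theta\in[0,1]$, let $\alpha(\theta)=\max_ii^\theta a_i$ and
  $\beta(\theta)=\max_jj^{1-\theta}b_j$.  From
  $\sum_{i\leq N}1/i\leq1+\ln N$ we obtain
  $\lp{\bm a}_{1/\theta}\leq(1+\ln N)^\theta\alpha(\theta)$ and
  $\lp{\bm b}_{1/(1-\theta)}\leq(1+\ln N)^{1-\theta}\beta(\theta)$,
  where $1/0=\infty$.  Every polymatroid satisfies
  \begin{align*}
    h(XYZ)\leq\bigl(\theta h(Y)+h(X|Y)\bigr)+\bigl((1-\theta)h(Y)+h(Z|Y)\bigr).
  \end{align*}
  Therefore $\Uall(Q,\bm D)\leq(1+\ln N)\,\alpha(\theta)\beta(\theta)$.
  Choose $\theta\in[0,1]$ to minimize $V=\alpha(\theta)\beta(\theta)$.
  We show that $V\leq N^{1/4}\Sigma$.

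  Let $I$ and $J$ be the sets of indices that attain $\alpha(\theta)$
  and $\beta(\theta)$.  If $\theta<1$, then the right derivative of
  $\ln(\alpha\beta)$ is $\ln\max I-\ln\min J$, so $\max I\geq\min J$.
  This also holds if $\theta=1$, because then $1\in J$.  Symmetrically,
  $\min I\leq\max J$.  Thus the intervals spanned by $I$ and $J$
  intersect, and the larger of $\min I$ and $\min J$ lies in both.
  After exchanging $(\bm a,\theta)$ with $(\bm b,1-\theta)$ if
  necessary, there are $i_1,i_2\in I$ and $j\in J$ with
  $i_1\leq j\leq i_2$.  Using $b_j\leq b_{i_1}$, $a_{i_2}\leq a_j$,
  and~\eqref{eq:prefix}, we get
  \begin{align*}
    V&=i_1^\theta a_{i_1}\,j^{1-\theta}b_j\leq(j/i_1)^{1-\theta}\,\Sigma, &
    V&=i_2^\theta a_{i_2}\,j^{1-\theta}b_j\leq(i_2/j)^{\theta}\,\Sigma.
  \end{align*}
  Raise the first inequality to the power $\theta$, the second to the
  power $1-\theta$, and multiply.  This gives
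  $V\leq(i_2/i_1)^{\theta(1-\theta)}\Sigma\leq N^{1/4}\Sigma$.

  It follows that $\lambda(Q,1)\leq5/4$.  For the converse, consider the
  instance with degree sequences $\bm a,\bm b$ from
  Sec.~\ref{sec:example}, where $N=k^4$.  Its relations have at most
  $2N$ tuples, and $\DS<2N$.  Replacing $\bm a$ by $\bm a^\sharp$
  increases no moment of the column $R.Y$, and it shortens the key
  column $R.X$.  Fact~\ref{fact:sound} then gives $\Uall\geq N^{5/4}$.
\end{proof}

\section{Conclusions}

We have determined, up to a constant factor in the exponent, the
worst-case cost of replacing single-column degree sequences by their
norms in self-join-free queries.  If the degree sequences certify a
linear output, then the worst-case exponent of the $\ell_p$-bound is
$\Theta(\sqrt n)$ for acyclic queries, $\Theta(m^{2/3})$ for queries
with $m$ binary atoms, and exactly $5/4$ for a single join.  On paths,
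the loss persists for every pessimistic estimator that sees only the
first $N^{1/(100m)}$ integer norms and as many of the largest degrees.
On the same instances, two threshold counters per relation remove it.

We have not optimized the constants, and we do not know the leading
constant for paths.  We proved the result on exact norms only for paths.
For cyclic queries, our stronger lower bounds cover norms known to
inverse polynomial precision, and the exact case remains open.

\end{document}
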